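\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Temporal Locality: One Episode for Backpropagation,\\ Exponentially Many for Local Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning rules proposed for brains and neuromorphic hardware are usually required to be \emph{temporally local}: they must work from the present state of the network, with no stored history. Such rules are judged by the bias and variance of their gradient estimates, which leaves open whether they can learn what backpropagation learns. We prove that in general they cannot. For a recurrent ReLU network with $\CO(n)$ neurons and $P$ plastic synapses, we give a task on which one step of backpropagation through time, on one episode, reaches zero loss. Every learner that has $M$ bits of state and sees each episode $r$ times in forward order needs $2^{\Omega(P)}$ episodes to do noticeably better than chance, unless $rM=\Omega(nP)$. The threshold and the exponent are optimal up to constants, and one replay in reverse order removes the obstacle. We also determine the minimax cost of locality on a convex contrastive task with delayed cues: the required data grow by a factor of order $\max\{1,nP/(rM)\}$ when episodes are long or are not replayed. The lower bounds are unconditional and do not assume that the learner estimates a gradient.
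\end{abstract}

\section{Introduction}

\emph{Temporal locality} is a basic requirement on a model of biological learning. A synapse can hold a weight and a few traces, but it cannot consult a record of everything the network has done. Many successful algorithms violate this requirement. Contrastive Learning (CL) compares states from two different phases, and Backpropagation Through Time (BPTT) reads a whole trajectory backwards.

Williams, Bredenberg and Lajoie \cite{wbl} showed that CL with a two-term gradient can be made temporally local by sampling one term and reweighting it. Their estimator is unbiased but noisier, and they asked whether this exchange of variance for locality is a general phenomenon. Behind their question is a larger one: what does a system lose, as a \emph{learner}, by being temporally local? There are three reasons to hope that it loses little.
\begin{enumerate}
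\item Averaging: unbiased local gradient estimators exist, so locality might cost only the polynomial slowdown needed to average out their noise.
\item Freedom of design: a rule need not follow the gradient, so a biased or entirely different rule might avoid even that slowdown.
\item Replay: a system that experiences an episode again might recover what it failed to store.
\end{enumerate}
We show that all three fail in general, even in combination.

\paragraph{Contributions:}
We treat a local learner as an arbitrary algorithm with bounded state. Our main result, Theorem \ref{thm:exp}, separates all such learners from BPTT. One episode suffices for BPTT, while a local learner needs a number of episodes exponential in the number of synapses. This persists until the number of bits per synapse, multiplied by the number of presentations of each episode, is proportional to the number of neurons. At that point one episode is again enough (Proposition \ref{prop:sharp}). The task is engineered, so we also study an ordinary one: logistic discrimination of positive from negative samples, where the relevant stimulus is cued late. Theorem \ref{thm:rate} gives its minimax error in terms of memory and replay. The same threshold appears, and below it the cost of locality grows with the size of the network.

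\section{Background}

\paragraph{Recurrent Networks and Temporal Locality:}
A recurrent ReLU network is an ordered list of neurons. At each time step, a neuron applies $\relu(v)=\max(v,0)$ to an affine function of the current input, the current values of earlier neurons, and the previous values of any neurons. Outputs are affine in the neurons and the input. Activity is reset at the start of each input sequence, or \emph{episode}. We write $\theta\in\mathbb{R}^P$ for the plastic weights. With $\CO(n)$ neurons, Real-Time Recurrent Learning (RTRL) \cite{rtrl} computes the same gradient as BPTT without storing the trajectory, but keeps $\CO(nP)$ sensitivities. Rules intended to be bio-plausible keep $\CO(P)$ numbers \cite{bellec,murray}.

\paragraph{Local Learners:}
An \emph{$(M,r)$-local learner} has a state in $\{0,1\}^M$. Episodes arrive one after another, and each is played $r$ times from beginning to end. At every time step the new state is an arbitrary function of the old state, the current input (including any label), the time index, and a random string $\omega$ independent of the data. The output is a function of the final state and $\omega$.

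The state includes everything that depends on the data: activities, weights, traces and optimizer variables. Computation, fixed wiring, randomness and the storage needed to produce the replays are free. A rule that keeps $k$ bits per synapse is thus $(\CO(kP),1)$-local, whether or not it is spatially local.

\paragraph{Example System---The Retro-Cue Network:}
In a \emph{retro-cue trial} \cite{griffin}, $n$ items $X_1,\dots,X_n\in[-1,1]^d$ are shown in turn. A cue $J\in\{1,\dots,n\}$ then says which one mattered. We take $d=nm$ with $1\le m\le n$, and show each item as $m$ rows of $n$ numbers, so a trial lasts $d+1$ steps. A network with $\CO(n)$ neurons and plastic weights $w\in\mathbb{R}^d$ can output $\ip{w}{X_J}$: it holds the $n$ values $\ip{w}{X_j}$ and releases one on cue (Appendix \S\ref{app:net}). The gradient of this output is $X_J$. Performing the trial takes $n$ stored numbers, whereas the gradient may be any of $n$ vectors of length $d$. Both theorems are built on this trial.

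\paragraph{Related Work:}
Online alternatives to BPTT include unbiased compressions of RTRL \cite{uoro,benzing}, biased eligibility traces \cite{bellec,murray}, and architectures for which RTRL is cheap within one layer \cite{irie,elsayed}. Drastic approximations can match RTRL empirically \cite{merin}. Existing analyses include optimality within a class of Kronecker approximations \cite{benzing} and learning curves for particular perturbation rules \cite{werfel}. We know of no earlier sample-complexity separation between BPTT and all local learners.

Memory lower bounds for learning were proved by Shamir \cite{shamir} and, with exponential strength, by Raz \cite{raz}. We use Raz's theorem, but it does not by itself give a separation. It limits what is carried \emph{between} samples, and gradient descent with BPTT carries only its weights between episodes. Our separation comes from the order in which information can be read \emph{within} an episode. That the direction of a pass matters is known for streaming recognition of well-formed parentheses \cite{mmn,ckm,jn}. From that work we take the idea of using many instances, so that little about any one of them survives to the next pass.

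Several other ingredients are borrowed. Late selection from a stream too long to store comes from bounded-storage cryptography and pseudorandomness \cite{maurer,nz}. Hiding a secret in a product of two weak random sources comes from two-source extraction and leakage-resilient storage \cite{cg,ddv}. Using a gradient step to write data into weights that a fixed circuit then reads follows Abbe and Sandon \cite{as}. The proof of Theorem \ref{thm:rate} builds on the Fisher information method of Barnes, Han and \"Ozg\"ur \cite{bho}.

\section{Theoretical Results}

We begin with the exponential separation and then turn to the convex task.

\subsection{Local Learning Cannot Emulate Backpropagation}
\label{sec:exp}

Put $d=nm$, $K=nd$ and $\ell=\lfloor d/8\rfloor$. Identify $\{0,1\}^d$ with the field of $2^d$ elements, using a basis whose first element is $1$. Let $F(a,a')$ be the first $\ell$ coordinates of the field product $aa'$. For $u\in\{0,1\}^\ell$, let $L_u$ be the binary matrix for which
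\begin{equation}
a^\top L_u\,a'=u\cdot F(a,a')\pmod 2. \label{eq:form}
\end{equation}

A \emph{lesson} has a positive and a negative phase, each consisting of $K$ retro-cue trials with items in $\{0,1\}^d$. Let $S_+,S_-\in\{0,\dots,K\}^d$ be the sums of the cued items in the two phases, and let $A_\pm=S_\pm\bmod 2$. Write $Q$ for the law under which all items and cues are independent and uniform. For a secret $s\in\{0,1\}^\ell$, let $Q_s$ be $Q$ conditioned on $F(A_+,A_-)=s$.

An episode from the distribution $D_s$ has three parts. The first is a lesson drawn from $Q_s$. The second is a \emph{query}, which lists the entries of $L_u$, one per step, for an independent uniform $u$. The third is the label $y=u\cdot s\bmod 2$. An episode lasts $\CO(nd^2)$ steps.

The network has $P=2d+1$ plastic weights $\theta=(w_+,w_-,b)$ and two outputs. One is the contrast
\[
G=b+\ip{w_+}{S_+}-\ip{w_-}{S_-}.
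\]
The other is an answer $R$, which is rounded to predict $y$. The loss is
\begin{equation}
\mathcal{L}=\max\Big\{0,\frac1{2n}-G\Big\}+\max\Big\{0,|R-y|-\frac14\Big\}. \label{eq:loss}
\end{equation}

\begin{theorem}
\label{thm:exp}
There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and all $1\le m\le n$, the following hold with $P=2nm+1$.
\begin{enumerate}
\item[(i)] There is a recurrent ReLU network, independent of $s$, with $\CO(n)$ neurons and inputs, $\CO(P)$ connections, and fixed weights of polynomial size, that learns from one episode. Precisely, for every $s$ and every learning rate $\eta\in[1/n,1]$, one BPTT step from $\theta=0$ on any episode in the support of $D_s$ gives zero loss, zero gradient and the correct label on every episode in that support. This remains true if each updated weight is perturbed by at most $\eta/(2nP^2)$.
\item[(ii)] Let $s$ be uniform. Any $(M,r)$-local learner with $rM\le 10^{-4}nP$, trained on at most $2^{cP}$ independent episodes from $D_s$, predicts the withheld label of a fresh episode with probability at most $\frac12+2^{-cP}$.
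\end{enumerate}
\end{theorem}

The proof is in Appendix \S\ref{app:net} and \S\ref{app:lower}. In part (i), the gradient step writes $S_+$ and $S_-$ into the weights, from which the network evaluates Equation \ref{eq:form}. In part (ii), the learner can store neither the items of a trial nor the cues of a phase. In each phase it therefore misses most of at least one cued item, except with exponentially small probability. We show that this makes the lessons useless to it. What remains is learning a parity from labels, which needs more memory than it has.

\textbf{Remark on unbiasedness:} This task has a good unbiased local gradient estimator. At $\theta=0$, pick a position $j$ uniformly, store only that item in each trial, add it to the sum when it is cued, and multiply by $n$. This is the importance sampling idea of \cite{wbl}. It uses $\CO(P\log n)$ bits. Its second moment is at most $n$ times the squared norm of the gradient, because the $n$ partial sums have non-negative inner products. So unbiasedness with polynomial variance does not guarantee a polynomial slowdown.

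The theorem is sharp in the following respects (see Appendix \S\ref{app:sharp} for proof).

\begin{proposition}
\label{prop:sharp}
The task of Theorem \ref{thm:exp} is learned exactly
\begin{enumerate}
\item[(a)] from one episode, by an $(M,r)$-local learner, if $M\ge nP/r+2P$;
\item[(b)] from $2^{\CO(P)}$ episodes, with probability $1-2^{-\Omega(P)}$, by a $(P,1)$-local learner;
\item[(c)] from one episode played once in reverse order, with $2P$ bits of state.
\end{enumerate}
\end{proposition}

\subsection{The Cost of Locality on a Convex Contrastive Task}

Now let $P=nm$ with $n\ge2$, and let $\theta^*$ be an unknown vector in the unit ball of $\mathbb{R}^P$. In each retro-cue trial the items are independent and uniform on $\{\pm1\}^P$, and the cue $J$ is uniform. A sign $Y\in\{\pm1\}$ arrives with the cue and declares $X_J$ a positive or a negative sample, with
\[
\E[Y\mid X_1,\dots,X_n,J]=\tanh\ip{\theta^*}{X_J}.
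\]
The retro-cue network is trained on the convex loss $\log(1+e^{-2Y\ip{\theta}{X_J}})$. There are $T$ episodes, each of $N$ independent trials. Stochastic Gradient Descent (SGD) with BPTT attains squared error $\CO(P/(TN))$. Let $\mathcal{R}(M,r)$ be the infimum, over $(M,r)$-local learners, of $\sup_{\|\theta^*\|\le1}\E\|\hat\theta-\theta^*\|^2$. Define
\[
\phi=\min\Big\{1,\frac{rM}{nP}+\frac{(r-1)M}{N}\Big\},\qquad
\psi=\min\Big\{1,\frac{rM}{nP}+\frac{(r-1)M}{N\log_2 n}\Big\}.
\]

\begin{theorem}
\label{thm:rate}
There is an absolute constant $C$ such that
\[
\frac1{40}\min\Big\{1,\frac{P}{TN\phi}\Big\}\;\le\;\mathcal{R}(M,r)\;\le\;C\min\Big\{1,\frac{P}{TN\psi}\Big\}.
\]
The lower bound holds for $M\ge n$, and the upper bound for $M\ge CP\log(2TN)$. In the latter range, if $r=1$ or $N\ge nP$, then
\begin{equation}
\mathcal{R}(M,r)=\Theta\bigg(\min\Big\{1,\ \frac{P}{TN}\max\Big\{1,\frac{nP}{rM}\Big\}\Big\}\bigg). \label{eq:rate}
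\end{equation}
\end{theorem}

The proof is in Appendix \S\ref{app:rate}. The two terms in $\phi$ correspond to two strategies: store some items in the hope that one is cued, or store some cues for the next replay. In the setting of Equation \ref{eq:rate}, no code or learning rule improves on the first strategy by more than a constant. With $k$ bits per synapse and no replay, locality multiplies the data needed for a given small error by at least a constant times $n/k$.

\section{Discussion}

For neuroscience, the results identify a situation in which temporal locality is expensive. In the two-term setting of \cite{wbl}, the phase signal is present together with the activity it refers to, and the added noise need not grow with the network. When a later signal decides which of $n$ earlier stimuli deserves credit, the cost grows with $n$ for every rule. The results also give a computational role to the direction of replay. Whole episodes must be replayed forwards on the order of $nP/M$ times to achieve what one reverse replay achieves. Reverse replay is observed in the hippocampus \cite{foster}, though our theorems do not show that it is used in this way.

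For neuromorphic computing, Theorem \ref{thm:exp} rules out a general-purpose online replacement for BPTT with $o(n)$ bits per synapse, even if a subexponential slowdown is acceptable. A guarantee that a local rule matches BPTT must restrict the task, the architecture, or the way gradients are used.

The results have limits. They concern specific tasks with long dependencies, and do not say that local rules fail on typical data. The exponential separation uses the detailed value of one episode's gradient, to $\CO(\log n)$ bits per weight. Something of this kind is necessary, since unbiased local estimators can approximate the \emph{mean} gradient with polynomial overhead. Memory is counted in bits, so noiseless analog storage is outside the model. Finally, replay here means replay of a whole episode before the next one begins. Replaying each trial immediately after its cue would defeat both lower bounds, and we have not extended Theorem \ref{thm:exp} to repeated passes over the entire training set. Theorem \ref{thm:rate} does cover such passes, by taking $T=1$.

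\section{Conclusion}

We proved that temporal locality can turn a task learned from one episode into one that needs exponentially many, whatever rule is used. On a convex contrastive task we found the cost to within a constant factor. In both cases the cost disappears when memory times presentations reaches the order of neurons times synapses, the size of the sensitivity table kept by RTRL.

\appendix

\section{Learning from One Episode}
\label{app:net}

\subsection{The Retro-Cue Network}

Suppose all signals have absolute value less than $B$. For a signal $v$ and an input bit $g$,
\begin{equation}
gv=\relu\big(v+(2g-1)B\big)-Bg. \label{eq:gate}
\end{equation}
So multiplying by an input bit costs one neuron, whose pre-activation is never zero. With $g\equiv1$, the same neuron holds $v$ for use by later neurons or at the next step.

Split $w\in\mathbb{R}^{d}$ into rows $w^{(1)},\dots,w^{(m)}\in\mathbb{R}^n$. The inputs are a data vector $x\in[-1,1]^n$ and control bits $\alpha\in\{0,1\}^m$, $\beta,\kappa\in\{0,1\}^n$ and $\gamma\in\{0,1\}$. Using Equation \ref{eq:gate}, compute
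\[
p=\sum_{i=1}^m\alpha_i\ip{w^{(i)}}{x},\qquad
a_j=\gamma\,a_j^{\mathrm{old}}+\beta_j\,p,\qquad
o=\sum_{j=1}^n\kappa_j a_j .
\]
This takes $\CO(n)$ neurons and $d+\CO(n)$ connections. Row $i$ of item $j$ is shown with $\alpha=e_i$, $\beta=e_j$ and $\kappa=0$. The bit $\gamma$ is zero on the first step of a trial and one otherwise. On the cue step, $x$, $\alpha$ and $\beta$ are zero and $\kappa=e_J$. Then $o=\ip{w}{X_J}$ on the cue step, $o=0$ on other steps, and all signals are bounded by $\|w\|_1$. Apart from the cue, the control bits follow a fixed schedule.

\subsection{Proof of Theorem \ref{thm:exp}(i)}

\begin{proof}
We build the two outputs and then take the gradient step. Set $B=8dK^2$. This exceeds every signal passed through Equation \ref{eq:gate} when $|b|\le2$ and the entries of $w_\pm$ have absolute value at most $K+1$.

\textbf{Step 1: The contrast.} Use two retro-cue networks, with weights $w_+$ and $w_-$. Each receives the trials of its own phase and zero input during the other phase. One neuron accumulates $o_+-o_-$. Another holds $b$, the weight on a constant input. Their sum at the end of the episode is $G$.

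\textbf{Step 2: The answer.} One further input bit $\lambda$ is zero outside the query and equals $(L_u)_{ii'}$ on query step $(i,i')\in\{1,\dots,d\}^2$. On that step set $\beta=\kappa=0$ in both networks, and choose their inputs $x$ and $\alpha$ to be the unit vectors for which $p_+=(w_+)_i$ and $p_-=(w_-)_{i'}$.

Let $h=\lceil\log_2K\rceil$. Starting from $z_h=p_+$, compute
\[
z_{k-1}=|z_k-2^{k-1}b|\quad(k=h,\dots,2),\qquad z_0=b-|z_1-b|.
\]
An absolute value costs two neurons. For $k\ge2$, the map $q\mapsto|q-2^{k-1}|$ sends $\{0,\dots,2^k\}$ into $\{0,\dots,2^{k-1}\}$ and preserves parity. Hence, if $b>0$ and $z_h=bq$ with $q\in\{0,\dots,K\}$, then $z_0=b\,(q\bmod2)$.

Let $\rho(v)=\relu(2v-\frac12)-\relu(2v-\frac32)$. This function takes values in $[0,1]$, equals $0$ for $v\le\frac14$, and equals $1$ for $v\ge\frac34$. Put $\chi_+=\rho\big(n(2z_0-b)\big)$, and define $\chi_-$ in the same way starting from $z_h=-p_-$. Finally, starting from $R=0$, set
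\[
\tau=\rho(\chi_++\chi_-+\lambda-2),\qquad
R=\rho(R^{\mathrm{old}}+\tau)-\rho(R^{\mathrm{old}}+\tau-1).
\]
On binary values, $\tau=\chi_+\chi_-\lambda$ and $R=R^{\mathrm{old}}+\tau\bmod2$. When $\lambda=0$ we have $\tau=0$ whatever $\chi_\pm$ are. This step adds $\CO(\log n)$ neurons and connections.

\textbf{Step 3: The update.} Near $\theta=0$ we have $\chi_\pm=0$, so $R$ is locally constant. Also $G=0$ at $\theta=0$, so the first term of Equation \ref{eq:loss} is active. The gradient is $(-S_+,S_-,-1)$. BPTT returns this value under any convention for $\relu'(0)$, since a neuron at a kink affects the loss only through a flat part of $\rho$. The new weights are
\[
w_+=\eta S_+,\qquad w_-=-\eta S_-,\qquad b=\eta,
\]
up to errors of at most $\epsilon=\eta/(2nP^2)\le\eta/(8dK)$ each.

Consider any episode in the support of $D_s$. Its cued sums have entries in $[0,K]$, so
\[
G\ge\eta-(1+2dK)\epsilon\ge\tfrac58\eta>\tfrac1{2n}.
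\]
Absolute value is $1$-Lipschitz. On a query step the error in $z_0$ is therefore at most $(2^h+1)\epsilon$, and the error in $2z_0-b$ is at most $(4K+3)\epsilon<\eta/4$. Since $n\eta\ge1$, the quantity $n(2z_0-b)$ exceeds $\frac34$ for odd parity and is negative for even parity. Thus $\chi_+=(A_+)_i$ and $\chi_-=(A_-)_{i'}$, where $A_\pm$ come from the training episode. At the end of the query,
\[
R=A_+^\top L_uA_-=u\cdot F(A_+,A_-)=u\cdot s=y\pmod2.
\]
Both terms of the loss are strictly inactive, so the loss and its gradient vanish.
\end{proof}

\textbf{Remark on training every connection:} One-step learning does not depend on freezing the other weights. Multiply the data inputs $x$, and the constant input to $b$, by $\Lambda$, and train all connections of this network with learning rate $\eta/\Lambda^2$. The effective weights $\Lambda\theta$ receive the same update as above. The other gradients at $\theta=0$ do not depend on $\Lambda$, so the other weights move by $\CO(\Lambda^{-2})$. There are finitely many episodes, and the outputs are continuous in the weights. For large enough $\Lambda$, both terms of the loss therefore remain strictly inactive.

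\section{The Exponential Lower Bound}
\label{app:lower}

\subsection{Transcripts}
\label{app:transcripts}

Fix the learner's random string $\omega$. The \emph{block} of trial $t$ is its list of items $X_t=(X_{t,1},\dots,X_{t,n})$. It is shown $r$ times. Its \emph{record} is the list of the $2r$ states immediately before and after these showings. For a possible record $v$, let $\CC_t(v)$ be the set of blocks that, in each pass, take the listed entry state to the listed exit state. For each $t$ there are at most $2^{2rM}$ such sets.

The \emph{transcript} consists of all records and the final state. Consider a value $\pi$ of the transcript that has positive probability, and write $\CC_t(\pi)$ for its sets. By induction along the input stream, the transcript equals $\pi$ if and only if
\begin{enumerate}
\item $X_t\in\CC_t(\pi)$ for every $t$, and
\item each stretch of input outside the blocks takes the state listed before it to the state listed after it.
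\end{enumerate}
This is the usual rectangle property of communication protocols.

\subsection{A Lesson Reveals Almost Nothing}

\begin{lemma}
\label{lem:hide}
Let $n\ge32$ and $rM\le nd/64$. Fix $\omega$, an episode index, the state at the start of that episode, the query, and the label if one is shown. For every $s$, the laws of the state after the $r$ passes, when the lesson is drawn from $Q_s$ and from $Q$, are within $5K2^{-d/8}$ in total variation.
\end{lemma}

\begin{proof}
All probabilities are under $Q$ unless stated otherwise. Let $\Pi$ be the transcript of this episode together with all its cues. The input outside the blocks is determined by the cues. So, given $\Pi=\pi$, the blocks are independent and $X_t$ is uniform on $\CC_t(\pi)$.

For a non-empty set $\CC$ of blocks and a position $j$, call $x\in\{0,1\}^d$ \emph{heavy for $(\CC,j)$} if more than a fraction $2^{-3d/4}$ of the blocks in $\CC$ have $j$th item $x$. At most $2^{3d/4}$ values are heavy. Call trial $t$ \emph{missed} if $X_{t,J_t}$ is not heavy for $(\CC_t(\Pi),J_t)$. Let $\CE_+$ and $\CE_-$ be the events that some trial is missed in the positive and in the negative phase.

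\textbf{Step 1: Each phase contains a missed trial.} Call $X_t$ \emph{regular} if, for every non-empty $\CC_t(v)$, there are fewer than $n/2$ positions $j$ at which $X_{t,j}$ is heavy for $(\CC_t(v),j)$. For fixed $v$, these $n$ events are independent and each has probability at most $2^{-d/4}$. A union bound over $v$ and over sets of positions gives
\[
Q(X_t\text{ is not regular})\le2^{2rM}\,2^n\,2^{-nd/8}\le2^{-nd/16},
\]
where we used $2rM\le nd/32$ and $d\ge32$.

Consider one phase and fix its $K$ blocks, all regular. Its cues are still independent and uniform. Because of replay, the record of trial $t$ may depend on $J_t$. To remove this dependence, fix an arbitrary list $U$ of $r$ states. Run the learner through the phase once for each pass, starting pass $i$ from the $i$th state of $U$. This defines records $v_t^U$, and $v_t^U$ depends on the cues only through those that precede $t$ in the phase. Given these earlier cues, regularity shows that $X_{t,J_t}$ is heavy for $(\CC_t(v_t^U),J_t)$ with probability at most $1/2$. This happens for all $K$ trials with probability at most $2^{-K}$.

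The true records are $v_t^U$ for one of the $2^{rM}$ lists $U$, namely the list of true entry states to the phase. Hence
\begin{equation}
Q(\CE_\pm^c)\le K2^{-nd/16}+2^{rM-K}\le2K2^{-d/4}. \label{eq:missed}
\end{equation}

\textbf{Step 2: One missed trial makes the sum unpredictable.} Fix $\pi$ and define
\[
\mu_\pm(a)=Q(A_\pm=a,\ \CE_\pm\mid\Pi=\pi).
\]
Take a trial $t$ in the positive phase and condition also on all other blocks. The event $A_+=a$ then prescribes a single value of $X_{t,J_t}$. If that value is heavy, the trial is not missed. Otherwise the value has conditional probability at most $2^{-3d/4}$. Summing over $t$, and arguing likewise for the negative phase, gives $\mu_\pm(a)\le K2^{-3d/4}$. Since $\sum_a\mu_\pm(a)\le1$,
\begin{equation}
\|\mu_\pm\|_2^2\le K2^{-3d/4}. \label{eq:l2}
\end{equation}

\textbf{Step 3: The product is nearly uniform.} Let $v\in\{0,1\}^\ell$ be non-zero. For $a\ne0$ the map $a'\mapsto aa'$ is onto, so $a^\top L_v\neq0$. Thus $L_v$ is invertible. The matrix with entries $(-1)^{a^\top L_va'}$ therefore has orthogonal rows and operator norm $2^{d/2}$. Put
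\[
\zeta_v(\pi)=\E\big[(-1)^{A_+^\top L_vA_-}\mid\Pi=\pi\big].
\]
Given $\Pi=\pi$, the pair $(A_+,\mathbf 1_{\CE_+})$ is independent of $(A_-,\mathbf 1_{\CE_-})$. By Equation \ref{eq:l2}, the contribution of $\CE_+\cap\CE_-$ to $\zeta_v(\pi)$ has absolute value at most
\[
2^{d/2}\|\mu_+\|_2\|\mu_-\|_2\le K2^{-d/4}.
\]
Together with Equation \ref{eq:missed}, this gives $\E|\zeta_v(\Pi)|\le5K2^{-d/4}$.

Now let
\[
f(\pi)=2^\ell\,Q\big(F(A_+,A_-)=s\mid\Pi=\pi\big)=1+\sum_{v\ne0}(-1)^{v\cdot s}\zeta_v(\pi).
\]
Then $\E|f-1|\le2^\ell\cdot5K2^{-d/4}\le5K2^{-d/8}$. By Bayes' rule, the law of $\Pi$ under $Q_s$ has density $f/\E f$ with respect to its law under $Q$. Their total variation distance is
\[
\tfrac12\E\Big|\frac f{\E f}-1\Big|\le\tfrac12\big(|1-\E f|+\E|f-1|\big)\le5K2^{-d/8}.
\]
The final state is part of $\Pi$, so the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}(ii)}

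We use the following result, in which the update at each step may be an arbitrary function of the state, the sample and the time.

\begin{theorem}[Raz \cite{raz}, Theorem 1, with memory constant $1/25$]
\label{thm:raz}
There are constants $\alpha_0,C_0>0$ with the following property. Let $s$ be uniform on $\{0,1\}^\ell$. An algorithm with at most $\ell^2/25$ bits of memory that reads a stream of at most $2^{\alpha_0\ell}$ samples $(u,\,u\cdot s\bmod2)$, with independent uniform $u$, outputs $s$ with probability at most $C_02^{-\alpha_0\ell}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:exp}(ii)]
For large $n$ we have $P\le3d$, $n\le d$ and $\ell\ge d/9$. The assumption $rM\le10^{-4}nP$ thus gives both $rM\le nd/64$ and $M\le\ell^2/25$. Let $T\le2^{cP}$ be the number of training episodes, and take $c\le\alpha_0/27$, so that $T\le2^{\alpha_0\ell}$. The test episode is also played $r$ times, without its label.

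\textbf{Step 1: Remove the lessons.} In a modified experiment, draw all $T+1$ lessons independently from $Q$, but keep the labels $y=u\cdot s$. Fix $s$, $\omega$ and all the queries. In either experiment, the states between episodes form a Markov chain. By Lemma \ref{lem:hide}, corresponding transitions are within $5K2^{-d/8}$ in total variation from every state. Coupling the chains one step at a time shows that the probabilities of a correct prediction differ by at most $5(T+1)K2^{-d/8}$.

\textbf{Step 2: Reduce to parity learning.} In the modified experiment, $\omega$ and the lessons are independent of $s$ and the queries. Fix them. Training is now an algorithm with $M$ bits of memory that reads $T$ parity samples, since all $r$ passes over an episode amount to a single update depending on $(u,y)$. Its final state $\sigma$ determines a prediction $f_\sigma(u)\in\{0,1\}$ for each test query. Put
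\[
\hat f_\sigma(s')=\E_u(-1)^{f_\sigma(u)+u\cdot s'}.
\]
The prediction is correct with probability $\frac12+\frac12\E\hat f_\sigma(s)$. By Parseval's identity, the numbers $\hat f_\sigma(s')^2$ sum to one. An algorithm that outputs $s'$ with these probabilities recovers $s$ with probability $\E\hat f_\sigma(s)^2$, and the best deterministic output for each $\sigma$ does at least as well. Theorem \ref{thm:raz} gives $\E\hat f_\sigma(s)^2\le C_02^{-\alpha_0\ell}$.

By the Cauchy--Schwarz inequality and Step 1, the original learner is correct with probability at most
\[
\tfrac12+\tfrac12\sqrt{C_0}\,2^{-\alpha_0\ell/2}+5(T+1)K2^{-d/8}.
\]
Since $K\le d^2$, this is at most $\frac12+2^{-cP}$ for a small enough absolute constant $c$ and all large $n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
A learner that holds $A_+$ and $A_-$ from one lesson can answer any query with one more bit, by summing Equation \ref{eq:form} as the entries of $L_u$ arrive.

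(a) Split the $n$ positions into at most $r$ groups of size at most $\lceil n/r\rceil$. In pass $i$, store the items of group $i$ during each trial. If one of them is cued, add it modulo $2$ to $A_+$ or $A_-$. Every cued item is added exactly once. The memory used is $(\lceil n/r\rceil+2)d+1\le nP/r+2P$.

(b) The first basis element is $1$, so the first row of $L_u$ is $u$ padded with zeros. Store $u$, and record the label as $s_i$ whenever $u=e_i$. This takes $2\ell\le P$ bits. After $\ell2^\ell$ episodes, some coordinate is unrecorded with probability at most $\ell e^{-\ell}$.

(c) In reverse order each cue precedes its items. Store the cue and add the cued item as it passes. This takes $2d+\lceil\log_2n\rceil+1\le2P$ bits.
\end{proof}

\section{Minimax Error on the Convex Task}
\label{app:rate}

\subsection{Fisher Information Retained by a Local Learner}

Fix $\omega$, and let $\Pi$ be the transcript of all $TN$ trials as in \S\ref{app:transcripts}, this time without the cues appended. It takes finitely many values. Its law is smooth in the true parameter $\theta$, and its support does not depend on $\theta$. Let $\mathcal I(\theta)$ be its Fisher information matrix.

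\begin{lemma}
\label{lem:fisher}
If $M\ge n$, then $\operatorname{Tr}\mathcal I(\theta)\le30\,TNP\phi$ for every $\theta$.
\end{lemma}

\begin{proof}
Give every item its own sign $Y_{t,j}$, with conditional mean $\tanh\ip{\theta}{X_{t,j}}$, so that the pairs $(X_{t,j},Y_{t,j})$ are independent. The learner is shown only $Y_{t,J_t}$. Put
\[
Z_t=(X_{t,j},Y_{t,j})_{j\le n},\qquad
\xi_{t,j}=\big(Y_{t,j}-\tanh\ip{\theta}{X_{t,j}}\big)X_{t,j}.
\]
Then $\E\xi_{t,j}=0$, $\|\xi_{t,j}\|^2\le4P$ and $\E\|\xi_{t,j}\|^2\le P$. The score of the data is $\sum_t\xi_{t,J_t}$, so the score of $\Pi$ is $\sum_t\Delta_t$ with $\Delta_t=\E[\xi_{t,J_t}\mid\Pi]$.

\textbf{Step 1: Separate the trials.} By the rectangle property, the event $\Pi=\pi$ is an intersection of conditions on the individual $X_t$ and the individual pairs $(J_t,Y_{t,J_t})$. The trials are therefore conditionally independent given $\Pi$. For $t\ne t'$ this gives $\E\ip{\Delta_t}{\Delta_{t'}}=\E\ip{\xi_{t,J_t}}{\xi_{t',J_{t'}}}=0$. Hence
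\[
\operatorname{Tr}\mathcal I(\theta)=\sum_t\E\|\Delta_t\|^2\le TNP,
\]
which settles the case $\phi=1$.

Let $V_t$ consist of the record of trial $t$ and its $n$ signs. It takes at most $2^{2rM+n}\le2^{3rM}$ values. For a value $v$ of positive probability, let $\Gamma_t(v)$ be the event that $X_t$ lies in the set defined by that record and that the signs are as listed. This event depends only on $Z_t$, and it contains $\{V_t=v\}$. Define $\mu_{t,j}(v)=\E[\xi_{t,j}\mid\Gamma_t(v)]$.

Given $\Pi$, all cues and all signs, the rectangle property shows that $Z_t$ has its original law conditioned on $\Gamma_t(V_t)$. Jensen's inequality then gives
\begin{equation}
\E\|\Delta_t\|^2\le\E\|\mu_{t,J_t}(V_t)\|^2. \label{eq:jensen}
\end{equation}

\textbf{Step 2: Little is retained about an average item.} For one pair $(X,Y)$ with score $\xi$, let $Y'$ be a conditionally independent copy of $Y$. By Jensen's inequality and symmetry,
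\[
\E e^{\ip{\lambda}{\xi}}\le\E e^{(Y-Y')\ip{\lambda}{X}}\le\E\cosh\big(2\ip{\lambda}{X}\big)\le e^{2\|\lambda\|^2}.
\]
By independence, the same bound holds for the concatenated vector $(\xi_{t,j})_{j\le n}$. If this vector has conditional mean $\mu$ on an event $\Gamma$, then $\Pr(\Gamma)e^{\ip{\lambda}{\mu}}\le e^{2\|\lambda\|^2}$. Choosing $\lambda=\mu/4$ gives $\|\mu\|^2\le8\ln(1/\Pr(\Gamma))$. Since $\Pr(\Gamma_t(v))\ge\Pr(V_t=v)$, we obtain
\begin{equation}
\E\sum_{j=1}^n\|\mu_{t,j}(V_t)\|^2\le8H(V_t)\le24\,rM\ln2, \label{eq:items}
\end{equation}
where entropy $H$ and mutual information $I$ are measured in nats.

\textbf{Step 3: Little is known about an average cue.} Fix an episode. Let $W$ consist of all the $Z_t$ and the cues of earlier episodes. Let $U$ list the states at the start of passes $2,\dots,r$ of this episode. For a trial $t$ in the episode, $V_t$ is a function of $W$, $U$ and the earlier cues $J_{<t}$ of the episode. Since $J_t$ is independent of $(W,J_{<t})$, the chain rule gives
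\begin{equation}
\sum_tI(J_t;V_t)\le\sum_tI(J_t;U\mid W,J_{<t})\le H(U)\le(r-1)M\ln2, \label{eq:cues}
\end{equation}
where the sums run over the episode.

\textbf{Step 4: Combine the bounds.} Let $f(j,v)=\|\mu_{t,j}(v)\|^2/(4P)\in[0,1]$, and let $J'$ be a uniform position independent of $V_t$. The Donsker--Varadhan inequality, followed by $e^f\le1+(e-1)f$, gives
\[
\E f(J_t,V_t)\le I(J_t;V_t)+\ln\E e^{f(J',V_t)}\le I(J_t;V_t)+(e-1)\E f(J',V_t).
\]
Multiply by $4P$, sum over all trials, and apply Equations \ref{eq:jensen}--\ref{eq:cues}:
\[
\operatorname{Tr}\mathcal I(\theta)\le4\ln2\cdot TP(r-1)M+24(e-1)\ln2\cdot\frac{TNrM}{n}
\le30\,TNP\Big(\frac{(r-1)M}{N}+\frac{rM}{nP}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}
\textbf{Step 1: Lower bound.} We use the multivariate van Trees inequality \cite{gill}. For a smooth finite model with fixed support, and a continuously differentiable prior density $\nu$ on a cube that vanishes on the boundary, every estimator satisfies
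\[
\E\|\hat\theta-\theta\|^2\ge\frac{P^2}{\E_\nu\operatorname{Tr}\mathcal I(\theta)+\int\|\nabla\nu\|^2/\nu}.
\]
Let $\nu$ be the product of the densities $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$, with $a=P^{-1/2}$. It is supported in the unit ball, and $\int\|\nabla\nu\|^2/\nu=\pi^2P^2$. By Lemma \ref{lem:fisher}, for each $\omega$ the Bayes risk is at least
\[
\frac1{30\,TN\phi/P+\pi^2}\ge\frac1{40}\min\Big\{1,\frac P{TN\phi}\Big\}.
\]
Averaging over $\omega$ proves the lower bound.

\textbf{Step 2: SGD with finite precision.} The expected loss has a critical point at $\theta^*$, and its Hessian is $\E[\operatorname{sech}^2\ip{\theta}{X}\,XX^\top]$. For $\|\theta\|\le1$ and a unit vector $v$, we have $\Pr(|\ip{\theta}{X}|>4)\le\frac1{16}$ and $\E\ip{v}{X}^4\le3$. So
\[
\E\big[\ip{v}{X}^2\,\mathbf 1_{|\ip{\theta}{X}|\le4}\big]\ge1-\tfrac{\sqrt3}4>\tfrac12 .
\]
The expected loss is therefore strongly convex on the unit ball, with constant $c_0=\frac12\operatorname{sech}^24$.

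Start at $\theta_0=0$. On the $i$th independent pair $(X,Y)$, take a gradient step of size $1/(c_0(i+1))$ and project onto the unit ball. Then round each coordinate towards zero to a multiple of $\delta=(TN+1)^{-2}$. Gradients have squared norm at most $4P$, and rounding adds at most $4\delta\sqrt P$ to the squared error. For $1\le i\le TN$, the mean squared error $\varepsilon_i$ thus satisfies
\[
\varepsilon_i\le\Big(1-\frac2{i+1}\Big)\varepsilon_{i-1}+\frac{8P}{c_0^2(i+1)^2},\qquad\varepsilon_0\le1.
\]
Induction gives
\begin{equation}
\varepsilon_i\le\frac{8P}{c_0^2(i+1)}. \label{eq:sgd}
\end{equation}
With BPTT every trial can be used, giving error $\CO(P/(TN))$. The weights and the counter $i$ occupy $\CO(P\log(2TN))$ bits, which is at most $M/2$ when $C$ is large enough.

\textbf{Step 3: Two local learners.} The first learner stores $k=\min\{n,\lfloor M/(2P)\rfloor\}$ items per trial, using disjoint groups of positions in different passes until all positions are covered. It takes an SGD step whenever a stored item is cued. Which trials are used, and in what order, depends only on the cues. Given the cues, the pairs used are independent samples from the model. Their number $Z$ is binomial with parameters $TN$ and
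\[
q=\min\{1,rk/n\}\ge\min\{1,rM/(4nP)\}.
\]
Since $\E[1/(Z+1)]\le1/(TNq)$, Equation \ref{eq:sgd} gives error $\CO(P/(TNq))$.

The second learner, for $r\ge2$, divides each episode into groups of $g=\lfloor M/(8\lceil\log_2n\rceil)\rfloor$ trials. In pass $i$ it records the cues of group $i$. In pass $i+1$ it knows these cues in advance and takes an SGD step on each of those trials. Two lists of cues and one item fit in $M/2$ bits. It uses $T\min\{N,(r-1)g\}$ independent pairs, and Equation \ref{eq:sgd} applies again.

The better of the two learners has error $\CO(P/(TN\psi))$, and the output $\hat\theta=0$ has error at most $1$. This proves the upper bound. If $r=1$ or $N\ge nP$, both $\phi$ and $\psi$ lie within a factor of two of $\min\{1,rM/(nP)\}$, which gives Equation \ref{eq:rate}.
\end{proof}

\end{document}
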